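# Removing exponential distribution shift in machine learning-augmented hybrid simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid simulation couples a known evolution law to a learned closure. For linear dynamics, Zhao and Li bounded the trajectory error of their tangent-space regularized estimator by two terms, one of which grows at the fastest exponential rate of the learned system. We remove this rate under their assumptions. We then treat nonlinear closures, with data on an arbitrary closed invariant set and an arbitrary linear resolved part. From the unlabeled state distributions and any surrogate with mean-square error $\delta$, we construct a smooth deterministic closure whose error is governed by the growth $G(t)$ of the *true* flow *on the data set*. No stability assumption is made. With full regularization the error tends to at most $\|B\|\sqrt\delta\int_0^TG$, where $B$ couples the closure to the state. This is minimax optimal, including the constant. We also prove a finite-sample bound for an explicit kernel closure.

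**Key words.** hybrid simulation, distribution shift, closure modeling, Liouville equation, error analysis

**MSC codes.** 65L70, 37M05, 62G08, 93B55

## 1. Introduction

Molecular dynamics, reaction–diffusion modeling and coarse-grid fluid simulation all lead to evolution equations in which one part is known and another, the closure, is costly or unavailable. In machine learning-augmented hybrid simulation (MLHS), the closure is fitted to data and then coupled to the known part. Training controls its a priori error on true states. The a posteriori error of the simulated trajectory can be far larger, because simulated states need not be distributed like training states.

Zhao and Li [1] gave a framework for this distribution shift and proposed tangent-space regularization (TR), which penalizes velocities normal to the data manifold. Their theory concerns $\dot u=Au+By$, $y=C^*u$ in $\mathbb R^m$, with data in an invariant subspace $V$. For an estimator $\widehat C$ with regularized loss below $\delta$ at penalty strength $\lambda$, their main theorem gives

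$$
\mathbb E\|\widehat u(T)-u(T)\|\le c_2m^2\|B\|\sqrt\delta\int_0^T(2+t^{m-1})\mathrm e^{e_2t}dt+c'\sqrt{\delta/\lambda}\,(1\vee T^{3m})(1\vee \mathrm e^{e_1T}). \tag{1.1}
$$

Here $e_1$ and $e_2$ are the spectral abscissae of $A+B\widehat C$ and $(A+B\widehat C)P$, where $P$ is the orthogonal projection onto $V$. The constants involve condition numbers of Jordan bases. The full hypotheses are recalled in (3.1). The rate $e_1$ survives for every finite $\lambda$, both rates belong to the learned model, and nonlinear closures are not covered.

Related guarantees need other assumptions or control other quantities. Restoring terms keep a simulation near a manifold when the constraint is known [2] or when a learned correction is assumed to contract [3]. Jacobian regularization [4] controls a Gronwall bound in the Lipschitz constant of the learned field. The law of the states has been used to denoise rollouts [5] and to regularize or constrain learned models [6, 7, 8].

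In imitation learning, Block et al. [9] match per-time distributions using stochastic policies, stabilizing feedback and noise injected throughout execution. Simchowitz et al. [10] show that smooth deterministic policies can be forced into exponential error when the dynamics are unknown. They remark that known dynamics permit possibly inefficient remedies. In MLHS the resolved dynamics are known, which suggests the question: *can a hybrid simulation be made to amplify its training error no more than the true dynamics amplify perturbations within the data set?*

We answer this affirmatively. In the setting of [1], a different extension of $\widehat C$ off $V$ has the same loss and eliminates $e_1$ (Theorem 3.1). Our main result, Theorem 3.6, allows nonlinear closures and needs only a mean-square a priori error. It replaces the tangency penalty by the residual of the Liouville equation for a smoothed data distribution. No growth rate of the learned model appears in the bound, and the factor $T^{3m}\mathrm e^{e_1T}$ becomes $T\,(G(T)+\int_0^TG)$.

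This extension has three costs. It uses the state distributions where [1] uses $V$. It perturbs the initial condition slightly. For finite $\lambda$, it excludes an event of small probability.

Section 2 fixes the setting and exhibits two mechanisms of error growth. Section 3 contains the estimators and their analysis. Section 4 proves optimality and treats finitely many noisy samples.

## 2. Formulation of MLHS and two sources of distribution shift

### 2.1. The resolved dynamics and the data set

We write $\|\cdot\|$ for Euclidean and operator norms. The true system is

$$
\dot u=L(u,y),\qquad y=\phi(u),\qquad u(0)\sim\rho_0, \tag{2.1}
$$

with $u\in\mathbb R^m$ and $y\in\mathbb R^n$. The map $L$ is known and $\phi$ is unknown. We denote the flow by $\Phi_t$ and the law of $u(t)$ by $\rho_t$.

**Assumption 2.1.** The map $L$ is $C^1$, with Lipschitz constants $\ell_u,\ell_y$ in its two arguments. The law $\rho_0$ has a finite second moment and is carried by a closed, forward invariant set $\mathcal M$ on which $\phi$ is $\ell_\phi$-Lipschitz.

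Put $\ell=\ell_u+\ell_y\ell_\phi$. Fix a positive $C^1$ function $G$ on $[0,T]$ with $G(0)\ge1$, $G'\ge-\ell G$ and

$$
\|\Phi_tx-\Phi_tx'\|\le G(t)\|x-x'\|\qquad(x,x'\in\mathcal M). \tag{2.2}
$$

Write $\mathcal G(T)=\int_0^TG(t)\,dt$. In the linear case with $\mathcal M=V$, we may take $G(t)=c\,\mathrm e^{\omega t}$ for any $\omega$ above the spectral abscissa of $(A+BC^*)|_V$. In general $\mathcal M$ may be fractal, and the true dynamics may be unstable off it. For the proofs we fix an $\ell_\phi$-Lipschitz extension $\bar\phi$ of $\phi|_{\mathcal M}$ to $\mathbb R^m$, which exists by Kirszbraun's theorem.

Our constructions concern

$$
L(u,y)=Au+By,\qquad \ell_u=\|A\|,\quad \ell_y=\|B\|, \tag{2.3}
$$

with arbitrary $A$ and $B$. This includes discretized reaction–diffusion equations and Newton's equations with a learned force. A known Lipschitz term with values in the range of $B$ can be absorbed into the closure. Hence every Lipschitz resolved field is covered when $B$ is onto, as for an additive coarse-grid correction.

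### 2.2. Two examples of exponential error growth

*Drift away from the data.* Let $A=\operatorname{diag}(-1,1)$, $B=(0,1)^\top$, $C^*=0$ and $V=\mathbb R\times\{0\}$. If label noise makes the least squares estimator $(\zeta,0)$, the minimum-norm TR estimator of [1] is $(\zeta/(1+\lambda),0)$. Its trajectory error is exactly
$$|\zeta u_1(0)|\sinh(T)/(1+\lambda).$$
So the rate $e_1$ in (1.1) is attained for every finite $\lambda$.

*Drift within the support.* Let $A=0$, $B=I_2$, $C^*=0$ and $\rho_0=\mathcal N(0,\operatorname{diag}(1,\delta))$. Then $V=\mathbb R^2$, the tangency penalty vanishes, and $G\equiv1$. The matrix $\widehat C=\operatorname{diag}(0,1)$ has TR loss $\delta$ for every $\lambda$, but its root-mean-square trajectory error is $\sqrt\delta(\mathrm e^T-1)$. A bound in terms of the true growth $G$ therefore requires more than tangency.

## 3. Error analysis and algorithm

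We first remove the drift away from the data in the linear case. We then give an estimator that controls both mechanisms.

### 3.1. Linear dynamics and the choice of minimizer

Let $\phi(u)=C^*u$, let $\mathcal M=V$ be invariant under $A+BC^*$, and write $P_\perp=I-P$. For $0<\lambda<\infty$, the hypotheses of [1], in the form used in its proof, are

$$
\begin{gathered}
\mathbb E\big[\|(\widehat C-C^*)u(t)\|^2+\lambda\|P_\perp(A+B\widehat C)u(t)\|^2\big]\le\delta\quad(0\le t\le T),\\
\|P_\perp(A+B\widehat C)P\|\le\sqrt{\delta/\lambda}.
\end{gathered} \tag{3.1}
$$

They do not involve the values of $\widehat C$ on $V^\perp$, so we are free to choose these.

We use the pole assignment theorem [11] in the following form. Let $\mathcal R(A,B)$ be the smallest $A$-invariant subspace containing the range of $B$. It is invariant under every $A+BK$. A real $K$ can be chosen so that the restriction of $A+BK$ to it has any prescribed conjugation-symmetric spectrum. The pair is called controllable if $\mathcal R(A,B)=\mathbb R^m$.

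Choose $c,\omega$ such that $\|\mathrm e^{tP(A+B\widehat C)P}x\|\le c\,\mathrm e^{\omega t}\|x\|$ for $x\in V$ and $t\ge0$. By pole assignment on $\mathcal R_\perp=\mathcal R(P_\perp AP_\perp,P_\perp B)\subset V^\perp$, there are $K_\perp=K_\perp P_\perp$ and $c_\perp$ with

$$
\|\mathrm e^{tP_\perp(A+BK_\perp)P_\perp}x\|\le c_\perp \mathrm e^{-(1+|\omega|)t}\|x\|\qquad(x\in\mathcal R_\perp,\ t\ge0).
$$

Set $\gamma=1\vee c\|P(A+BK_\perp)P_\perp\|$ and $\Gamma=c_\perp\gamma$.

**Theorem 3.1.** *Assume (3.1). The matrix $\widetilde C=\widehat CP+K_\perp$ has the same TR loss as $\widehat C$. Its simulation $\widetilde u$, started at $u(0)$, satisfies*

$$
\mathbb E\|\widetilde u(T)-u(T)\|\le\Big(c\|B\|\sqrt\delta+\Gamma\sqrt{\delta/\lambda}\Big)\int_0^T\mathrm e^{(\omega+\Gamma\sqrt{\delta/\lambda})t}\,dt. \tag{3.2}
$$

Every $\omega>e_2$ is allowed, and $\Gamma$ depends only on $A,B,V,c,\omega$. The second term of (1.1) has thus become a small perturbation of the tangential rate. Moreover, $e_2\ge0$ whenever $V\ne\mathbb R^m$, whereas $\omega$ may be negative. In that case (3.2) is bounded uniformly in $T$ once $\lambda>\Gamma^2\delta/\omega^2$. Stabilizability is not needed, since closure errors cannot excite modes that the closure cannot reach.

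*Proof.* The losses agree because $\widetilde C=\widehat C$ on $V$. Put $w=\widetilde u-u$, $\Delta=\widehat C-C^*$ and $\varepsilon=\sqrt{\delta/\lambda}$. Invariance of $V$ gives $P_\perp(A+B\widehat C)P=P_\perp B\Delta P$. Therefore

$$
\begin{aligned}
P\dot w&=P(A+B\widehat C)Pw+P(A+BK_\perp)P_\perp w+PB\Delta u,\\
P_\perp\dot w&=P_\perp(A+BK_\perp)P_\perp w+P_\perp B\Delta(Pw+u).
\end{aligned}
$$

The forcing in the second equation lies in $\mathcal R_\perp$. By (3.1), its mean norm is at most $\varepsilon(\mathbb E\|Pw\|+1)$. Duhamel's formula gives $\mathbb E\|Pw\|\le\alpha_1$ and $\mathbb E\|P_\perp w\|\le\alpha_2$, where $\alpha_1(0)=\alpha_2(0)=0$ and

$$
\alpha_1'=\omega\alpha_1+\gamma\,\mathbb E\|P_\perp w\|+c\|B\|\sqrt\delta,\qquad
\alpha_2'=-(1+|\omega|)\alpha_2+c_\perp\varepsilon(\mathbb E\|Pw\|+1).
$$

Hence $\alpha=\alpha_1+\gamma\alpha_2$ satisfies
$$\alpha'\le(\omega+\Gamma\varepsilon)\alpha+c\|B\|\sqrt\delta+\Gamma\varepsilon.$$
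Since $\mathbb E\|w\|\le\alpha$, integration gives (3.2). ∎

### 3.2. The algorithm for nonlinear closures

The rate $\omega$ in (3.2) still belongs to the learned model. To avoid this, we ask the closure to transport the data distribution correctly. That distribution may be singular, so we first smooth it with a noise that the resolved dynamics can carry.

**Lemma 3.2.** *There are $K$ and $\kappa$, depending only on $(A,B)$, with the following property. Put $J=A+BK$. For every $T$ there is $W_0\succ0$ such that $W_t=\mathrm e^{tJ}W_0\mathrm e^{tJ^\top}$ satisfies*
$$BB^\top\preceq W_t,\qquad \operatorname{tr}W_t\le\kappa^2\qquad(0\le t\le T).$$
*If $(A,B)$ is controllable, one can take $W_t=W$ independent of $t$ and $T$.*

The proof is in Appendix A. For $B=I$ one can take $K=-A$, $W=I$ and $\kappa=\sqrt m$.

Fix $\sigma>0$. Let $\xi_0\sim\mathcal N(0,\sigma^2W_0)$ be independent of $u(0)$, let $\xi_t=\mathrm e^{tJ}\xi_0$, and let $g_t$ be the density of $\xi_t$. The perturbed state $Z_t=u(t)+\xi_t$ has the positive density
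$$p_t(x)=\mathbb E\,g_t(x-u(t)).$$
For $\chi\in L^2(\rho_t;\mathbb R^n)$ define

$$
\mathcal S_t\chi(x)=\mathbb E[\chi(u(t))+K\xi_t\mid Z_t=x]
=\frac{\mathbb E\big[g_t(x-u(t))\big(\chi(u(t))+K(x-u(t))\big)\big]}{p_t(x)}. \tag{3.3}
$$

This is least squares regression on noisy inputs, with labels corrected by $K\xi_t$.

The *Liouville residual* of a closure $\psi$ is

$$
R_\psi=\frac{\partial_tp_t+\nabla\cdot\big(p_t\,L(x,\psi)\big)}{p_t}. \tag{3.4}
$$

Given a surrogate $\widehat\phi$ and $\lambda\in[0,\infty]$, the *Liouville-regularized estimator* is

$$
\widehat\chi_t=\arg\min_{\chi\in L^2(\rho_t)}\ \|\chi-\widehat\phi\|_{L^2(\rho_t)}^2+\lambda\sigma^2\|R_{\mathcal S_t\chi}\|_{L^2(p_t)}^2 . \tag{3.5}
$$

For $\lambda=\infty$ the residual is constrained to vanish. The penalty involves only the resolved model and the laws $\rho_t$, so it needs neither labels nor rollouts.

> **Algorithm 1. MLHS with the Liouville-regularized estimator.**
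>
> **Input:** $A,B$, a surrogate $\widehat\phi$, the laws $\rho_t$, and parameters $\sigma,\lambda$.
> 1. Compute $K$ and $W_t$ as in Lemma 3.2.
> 2. Solve (3.5). For $\lambda=0$ this returns $\widehat\phi$.
> 3. Set $\psi(\cdot,t)=\mathcal S_t\widehat\chi_t$.
> 4. Draw $\xi_0$ once and solve $\dot{\widehat u}=A\widehat u+B\psi(\widehat u,t)$ from $\widehat u(0)=u(0)+\xi_0$.

For stationary data and a controllable pair, the closure $\psi$ is autonomous.

Noisy inputs with corrected targets are a familiar training device [12]. That a conditional expectation such as (3.3) reproduces one-time marginals is the idea behind Markovian projection [13] and flow matching [14]. Lemma 3.2 lets us use it when the learned term acts only through $B$.

**Remark 3.3.** The factor $\sigma^2$ makes $\lambda$ comparable to the parameter of [1]. Consider linear dynamics with $\rho_t=\mathcal N(0,\Sigma_t)$, where $\Sigma_t$ has range $V$. Take $p_t=\mathcal N(0,S)$ with $S=\Sigma_t+\sigma^2I$, and let $\psi=Cx$ and $M=A+BC$. The residual is a centered Gaussian quadratic form, with
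$$\|R_\psi\|_{L^2(p_t)}^2=\tfrac12\|S^{-1/2}(\dot S-MS-SM^\top)S^{-1/2}\|_F^2.$$
In the splitting $V\oplus V^\perp$, the diagonal blocks of this matrix stay bounded as $\sigma\to0$. The lower off-diagonal block, multiplied by $\sigma$, tends to $-P_\perp M\Sigma_t^{1/2}$. Thus
$$\sigma^2\|R_\psi\|_{L^2(p_t)}^2\longrightarrow\mathbb E\|P_\perp(A+BC)u(t)\|^2,$$
which is the TR penalty. The two blocks lost in this limit measure normal growth and drift within $V$, the two mechanisms of Section 2.2.

### 3.3. Analysis of the algorithm

Besides Assumption 2.1 and (2.3), we need only the a priori error.

**Assumption 3.4.** The surrogate $\widehat\phi$ is Borel measurable, and $\mathbb E\|\widehat\phi(u(t))-\phi(u(t))\|^2\le\delta$ for $0\le t\le T$.

Call a closure $\psi(x,t)$ *admissible* if it is measurable in $t$ and $C^1$ in $x$, with $\psi$ and $\nabla_x\psi$ bounded on bounded sets. We first compute the estimator.

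**Proposition 3.5.** *Define $\mathcal T_t:L^2(\rho_t;\mathbb R^n)\to L^2(p_t)$ by*
$$\mathcal T_th(x)=-\sigma^{-1}\mathbb E[\xi_t^\top W_t^{-1}Bh(u(t))\mid Z_t=x].$$
*Then $\|\mathcal T_t\|\le1$, $\ \sigma R_{\mathcal S_t\chi}=\mathcal T_t(\chi-\phi)$, and*

$$
\widehat\chi_t=\phi+(I+\lambda\mathcal T_t^*\mathcal T_t)^{-1}(\widehat\phi-\phi). \tag{3.6}
$$

*For $\lambda=\infty$ the inverse means the orthogonal projection onto $\ker\mathcal T_t$. The closure $\psi$ of Algorithm 1 is admissible and smooth in $x$, and*

$$
\|\widehat\chi_t-\phi\|_{L^2(\rho_t)}^2\le\delta,\qquad \sigma^2\|R_\psi\|_{L^2(p_t)}^2\le\frac{\delta}{1+\lambda}. \tag{3.7}
$$

As with TR, the true closure has zero penalty. Here a small regularized loss is a consequence of Assumption 3.4, for every $\lambda$.

*Proof.* We have $\mathbb E\sup_{t\le T}(\|u\|+\|\dot u\|)<\infty$. Derivatives of $g_t$ multiplied by polynomials are bounded uniformly for $t\le T$. So $p$ is $C^1$ and we may differentiate under expectations. With $u=u(t)$,

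$$
\begin{aligned}
\partial_tp_t(x)&=\mathbb E\big[(\partial_tg_t)(x-u)-\nabla g_t(x-u)\cdot(Au+B\phi(u))\big],\\
p_t(x)\big(Ax+B\mathcal S_t\chi(x)\big)&=\mathbb E\big[g_t(x-u)\big(Au+B\chi(u)+J(x-u)\big)\big].
\end{aligned}
$$

Since $\dot\xi_t=J\xi_t$, we have $\partial_tg_t+\nabla\cdot(g_tJx)=0$. Adding the divergence of the second line to the first gives

$$
p_tR_{\mathcal S_t\chi}=\mathbb E\big[\nabla g_t(x-u)\cdot B(\chi-\phi)(u)\big]. \tag{3.8}
$$

As $\nabla g_t(\xi)=-\sigma^{-2}W_t^{-1}\xi\,g_t(\xi)$, this is the stated identity. Jensen's inequality and independence give
$$\|\mathcal T_th\|^2\le\mathbb E[h^\top B^\top W_t^{-1}Bh]\le\|h\|^2,$$
because $BB^\top\preceq W_t$.

In the variable $h=\chi-\phi$, problem (3.5) minimizes $\|h-(\widehat\phi-\phi)\|^2+\lambda\|\mathcal T_th\|^2$. This gives (3.6). For finite $\lambda$ the minimizer satisfies
$$\|h\|^2+\lambda\|\mathcal T_th\|^2=\langle h,\widehat\phi-\phi\rangle\le\|h\|\sqrt\delta.$$
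So $\|h\|\le\sqrt\delta$ and the left side is at most $\delta$. Together with $\|\mathcal T_th\|\le\|h\|$, this proves (3.7). For $\lambda=\infty$, (3.7) follows from orthogonal projection.

Finally, $\sup_t\|\widehat\chi_t\|_{L^2(\rho_t)}<\infty$. By (3.3), $\psi$ is therefore smooth in $x$, with derivatives locally bounded uniformly in $t$. The operator in (3.6) is a strong limit of polynomials in the integral operator $\mathcal T_t^*\mathcal T_t$, with coefficients independent of $t$. Hence $\psi$ is a pointwise limit of jointly measurable functions. ∎

Let $\widehat\rho_t$ be the law of $\widehat u(t)$, with solutions that blow up assigned to a point at infinity. Put $\beta=7\ell+\|B\|\|K\|$.

**Theorem 3.6.** *Let $A,B$ be arbitrary, and let Assumptions 2.1 and 3.4 hold. Run Algorithm 1 with $\sigma>0$ and $\lambda\in[0,\infty]$, and set*
$$r=\frac T\sigma\sqrt{\frac\delta{1+\lambda}}.$$

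*(i) There is an event $\mathcal E$ of probability at least $1-3r^2$ on which the simulation exists up to time $T$, and*

$$
\big(\mathbb E\,\mathbf 1_{\mathcal E}\|\widehat u(T)-u(T)\|^2\big)^{1/2}\le4\|B\|\sqrt\delta\,\mathcal G(T)+\kappa\sigma\big(2G(T)+4\beta\mathcal G(T)\big). \tag{3.9}
$$

*(ii) The total variation distance between $\widehat\rho_T$ and $p_T$ is at most $2r$.*

*(iii) If $\lambda=\infty$, then $\widehat\rho_t=p_t$ for all $t\le T$, and*

$$
\limsup_{\sigma\to0}\big(\mathbb E\|\widehat u(T)-u(T)\|^2\big)^{1/2}\le\|B\|\sqrt\delta\,\mathcal G(T). \tag{3.10}
$$

To compare with (1.1), take $\lambda<\infty$, fix a failure probability $\eta$, and choose $\sigma$ so that $3r^2=\eta$. The right side of (3.9) becomes

$$
4\|B\|\sqrt\delta\,\mathcal G(T)+\kappa\sqrt{\frac{3\delta}{(1+\lambda)\eta}}\;T\big(2G(T)+4\beta\mathcal G(T)\big).
$$

This has the two-term form of (1.1), but contains no quantity of the learned system other than $\delta$. If true trajectories in $\mathcal M$ separate at most polynomially, the error is polynomial in $T$, however unstable the surrogate is. The dimension and the conditioning of $(A,B)$ enter only through $\kappa$ and $\beta$, which multiply the second term.

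The proof rests on two lemmas, both valid for a general $L$. The first extends the error formula for Lipschitz semigroups [15] to curves that leave the set on which the Lipschitz bound is known. For $a>1$, define the defect

$$
D_a(z,y)=\ell_y\|y-\bar\phi(z)\|+2\ell\,\frac{a+1}{a-1}\operatorname{dist}(z,\mathcal M).
$$

**Lemma 3.7.** *Let $z$ be a Lipschitz curve on $[0,T]$ with $\dot z=L(z,y(t))$ almost everywhere, and let $x_0\in\mathcal M$. Then*

$$
\|z(T)-\Phi_Tx_0\|\le aG(T)\|z(0)-x_0\|+a\int_0^TG(T-t)D_a(z(t),y(t))\,dt .
$$

*Proof.* Define

$$
H(t)=\min_{x\in\mathcal M}\big\{\|\Phi_{T-t}x-\Phi_Tx_0\|+aG(T-t)\|z(t)-x\|\big\}.
$$

The minimum exists by coercivity. Taking $x=x_0$ gives $H(0)\le aG(T)\|z(0)-x_0\|$. Since $aG(0)\ge1$, we also have $H(T)\ge\|z(T)-\Phi_Tx_0\|$.

Let $x^*$ be a minimizer at time $t$. Let $x'$ be a point of $\mathcal M$ nearest to $z=z(t)$, at distance $d$. Comparing the values at $x^*$ and $x'$ and using (2.2),
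$$a\|z-x^*\|\le ad+\|x^*-x'\|\le(a+1)d+\|z-x^*\|.$$
Thus $\|z-x^*\|\le\frac{a+1}{a-1}d$. In particular the minimizers stay in a compact set, so $H$ is Lipschitz.

At time $t+s$, use $\Phi_sx^*\in\mathcal M$ as a competitor. The first term in the minimum is unchanged. Letting $s\downarrow0$ gives, for almost every $t$,

$$
\begin{aligned}
H'(t)&\le aG(T-t)\|\dot z-L(x^*,\phi(x^*))\|-aG'(T-t)\|z-x^*\|\\
&\le aG(T-t)\big(\ell_y\|y-\bar\phi(z)\|+2\ell\|z-x^*\|\big)\\
&\le aG(T-t)D_a(z,y).
\end{aligned}
$$

Integrate over $[0,T]$. ∎

The defect in Lemma 3.7 is evaluated along the simulation, whereas training controls it under $p_t$. The second lemma passes between the two. Related arguments are used for diffusion samplers, where one tracks density ratios along trajectories [16] or bounds total variation by a continuity residual [17].

**Lemma 3.8.** *Let $p_t$ be any positive probability densities, jointly $C^1$ on $\mathbb R^m\times[0,T]$. Let $\psi$ be admissible, let $\Psi_t$ be the local flow of $L(x,\psi(x,t))$, and let $k\in\{1,2\}$. Put*
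$$F_t(x)=D_2(x,\psi(x,t)),\qquad r_k=\int_0^T\|R_\psi\|_{L^k(p_t)}dt,$$
*and assume $\int_0^T\|F_t\|_{L^k(p_t)}dt<\infty$. Then there is a Borel set $\Omega$, from which the flow exists up to time $T$, such that $p_0(\Omega^c)\le \mathrm e\,r_k^k$ and*

$$
\Big\|\mathbf 1_\Omega\int_0^TG(T-t)F_t(\Psi_t)\,dt\Big\|_{L^k(p_0)}\le \mathrm e^{1/k}\int_0^TG(T-t)\|F_t\|_{L^k(p_t)}dt. \tag{3.11}
$$

*Moreover, the image of $p_0$ under $\Psi_T$ is within total variation distance $\mathrm e^{1/k}r_k$ of $p_T$.*

*Proof.* On its open domain, $\Psi_t$ is an injective $C^1$ map. Liouville's formula for its Jacobian and (3.4) give

$$
p_t(\Psi_tx)\det\nabla\Psi_t(x)=p_0(x)\exp\int_0^tR_\psi(\Psi_sx,s)\,ds. \tag{3.12}
$$

Let $\Omega_t$ be the set of $x$ whose solution exists on $[0,t]$ and satisfies $\int_0^t|R_\psi(\Psi_sx,s)|\,ds\le1$. These sets decrease in $t$. Put $\Omega=\Omega_T$.

By (3.12) and a change of variables, $\int_{\Omega_t}f(\Psi_t)\,p_0\le \mathrm e\int f\,p_t$ for every $f\ge0$. Minkowski's inequality then gives, for $f_t\ge0$,

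$$
\Big\|\int_0^T\mathbf 1_{\Omega_t}f_t(\Psi_t)\,dt\Big\|_{L^k(p_0)}\le \mathrm e^{1/k}\int_0^T\|f_t\|_{L^k(p_t)}dt. \tag{3.13}
$$

The choice $f_t=G(T-t)F_t$ proves (3.11). It also shows that $\int_0^T\mathbf 1_{\Omega_t}F_t(\Psi_t)\,dt<\infty$ almost everywhere.

The speed at a point $x$ is at most $\|L(0,\bar\phi(0))\|+\ell\|x\|+F_t(x)$. By Gronwall's inequality, almost no solution blows up while its accumulated residual is at most $1$. Consequently
$$Y=\int_0^T\mathbf 1_{\Omega_t}|R_\psi(\Psi_t,t)|\,dt$$
equals $1$ almost everywhere on $\Omega^c$. By (3.13), $\|Y\|_{L^k(p_0)}\le \mathrm e^{1/k}r_k$. Hence $p_0(\Omega^c)\le \mathrm e\,r_k^k$.

On $\Omega$ the exponential in (3.12) is at least $1-Y$. So every Borel set $U$ satisfies $p_T(U)\ge\int_\Omega\mathbf 1_U(\Psi_T)(1-Y)\,p_0$. It follows that
$$p_0(\Omega^c)+p_0(\Omega\cap\Psi_T^{-1}U)-p_T(U)\le\int Yp_0\le \mathrm e^{1/k}r_k,$$
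which gives the total variation bound. ∎

*Proof of Theorem 3.6.* The initial state $\widehat u(0)=Z_0$ has density $p_0$, and $\mathbb E\|\xi_t\|^2\le\kappa^2\sigma^2$. By (3.3), Jensen's inequality and (3.7),

$$
\|\psi(Z_t,t)-\bar\phi(Z_t)\|_{L^2}\le\|\widehat\chi_t(u(t))+K\xi_t-\bar\phi(u(t)+\xi_t)\|_{L^2}\le\sqrt\delta+(\|K\|+\ell_\phi)\kappa\sigma .
$$

Since $\operatorname{dist}(Z_t,\mathcal M)\le\|\xi_t\|$, we obtain

$$
\|D_a(Z_t,\psi(Z_t,t))\|_{L^2}\le\|B\|\sqrt\delta+\Big(\|B\|\|K\|+\ell+2\ell\,\frac{a+1}{a-1}\Big)\kappa\sigma. \tag{3.14}
$$

For $a=2$ the bracket equals $\beta$. Also $r_2\le r$ by (3.7).

Apply Lemma 3.8 with $k=2$ and set $\mathcal E=\{\widehat u(0)\in\Omega\}$. This gives (ii) and $\mathbb P(\mathcal E^c)\le \mathrm e\,r^2\le3r^2$. Lemma 3.7 with $a=2$, together with (3.11) and (3.14), bounds the left side of (3.9) by
$$2\kappa\sigma G(T)+2\sqrt{\mathrm e}\,\big(\|B\|\sqrt\delta+\beta\kappa\sigma\big)\mathcal G(T).$$
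This proves (i).

If $\lambda=\infty$, then $r_2=0$. Lemma 3.8, applied on each interval $[0,t]$, gives $\widehat\rho_t=p_t$. Lemma 3.7, Minkowski's inequality and (3.14) now bound the root-mean-square error by $a\|B\|\sqrt\delta\,\mathcal G(T)+C_a\sigma$ for every $a>1$, with $C_a$ independent of $\sigma$. Let $\sigma\to0$ and then $a\downarrow1$. ∎

**Remark 3.9.** In [1], distribution shift means exponential growth of a distance between $\widehat\rho_t$ and $\rho_t$. Suppose that $(A,B)$ is controllable, $\lambda=\infty$, and Assumption 3.4 holds for all times. By (iii), the $2$-Wasserstein distance between these laws is at most $\kappa\sigma$ for all $t\ge0$. This holds even for chaotic dynamics.

**Remark 3.10.** For a general nonlinear $L$, Lemmas 3.7 and 3.8 still bound the error of any admissible closure by its defect and residual. We do not claim that both can always be made small for Gaussian smoothing.

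There is, however, a nonconstructive counterpart of (3.10) for every $L$. Choose any Lipschitz closure whose simulation from $\rho_0$ has the laws $\rho_t$ and which lies within $\sqrt\delta$ of $\widehat\phi$ in each $L^2(\rho_t)$. The closure $\bar\phi$ shows that one exists. The simulation stays in $\mathcal M$ almost surely. Lemma 3.7 with $a\downarrow1$ then bounds its root-mean-square error by $2\ell_y\sqrt\delta\,\mathcal G(T)$.

## 4. Optimality and finite training sets

### 4.1. The error bound is optimal

**Proposition 4.1.** *Let $\omega\ge0$ and $T,\delta>0$ satisfy $\theta:=\sqrt\delta\int_0^T\mathrm e^{-\omega t}dt\le1$. There are two systems with $A=\omega I_2$, $B=I_2$, the same laws $\rho_t$ and $G(t)=(1+\theta)\mathrm e^{\omega t}$, for both of which $\widehat\phi=0$ satisfies Assumption 3.4. Any possibly randomized prediction of $u(T)$ from $A,B,(\rho_t),\widehat\phi,u(0)$ has, for one of them, expected error at least*

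$$
\frac{\sin\theta}{\theta(1+\theta)}\,\|B\|\sqrt\delta\,\mathcal G(T).
$$

The prefactor exceeds $0.4$ and tends to $1$ as $\delta\to0$. So no method using this information can lower the constant in (3.10).

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal M=\{|x|\ge1\}$, let $\rho_0$ be uniform on the unit circle, and let $\phi_\pm(x)=\pm i\sqrt\delta\,x/|x|$. These closures are Lipschitz on $\mathcal M$ and have modulus $\sqrt\delta$. Their flows are
$$\Phi_t^\pm x=\mathrm e^{\omega t}x\exp(\pm i\theta_t/|x|),\qquad\theta_t=\sqrt\delta\int_0^t\mathrm e^{-\omega s}ds\le\theta.$$
In both cases $\rho_t$ is uniform on the circle of radius $\mathrm e^{\omega t}$. For $x,x'\in\mathcal M$,
$$\mathrm e^{-\omega t}|\Phi^\pm_tx-\Phi^\pm_tx'|\le|x-x'|+\theta|x'|\,\big||x|^{-1}-|x'|^{-1}\big|\le(1+\theta)|x-x'|,$$
which verifies (2.2).

From a common initial point on the unit circle, the two solutions end $2\mathrm e^{\omega T}\sin\theta$ apart. The prediction has the same conditional law in both systems, so one of its two expected errors is at least $\mathrm e^{\omega T}\sin\theta$. Finally, $\sqrt\delta\,\mathcal G(T)=(1+\theta)\theta\,\mathrm e^{\omega T}$. ∎

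### 4.2. An explicit closure from noisy snapshots

We now dispense with knowledge of $\rho_t$ and with the surrogate. Keep Assumption 2.1 and (2.3). Suppose that $(A,B)$ is controllable, $\mathcal M$ is compact, and $\rho_t=\mu$ is stationary. We observe $N$ independent, identically distributed pairs with
$$u_i\sim\mu,\qquad y_i=\phi(u_i)+\epsilon_i,\qquad\mathbb E[\epsilon_i\mid u_i]=0,\qquad\mathbb E[\|\epsilon_i\|^2\mid u_i]\le\nu^2.$$
Let $g$ be the density of $\mathcal N(0,\sigma^2W)$. The empirical form of (3.3) is a Nadaraya–Watson estimator with corrected labels:

$$
\psi_N(x)=\frac{\sum_ig(x-u_i)\,\big(y_i+K(x-u_i)\big)}{\sum_ig(x-u_i)}. \tag{4.1}
$$

Partition $\mathcal M$ into $n_\sigma$ nonempty Borel cells of diameter at most $\sigma$ in the norm $\|W^{-1/2}\cdot\|$. The partition is used only in the analysis. Set
$$s=\sqrt{\mathrm e\,n_\sigma/N},\qquad v^2=\nu^2+\max_{x\in\mathcal M}\|W^{-1/2}(Ax+B\phi(x))\|^2.$$

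**Theorem 4.2.** *Simulate with $\psi_N$ from $u(0)+\xi_0$, where $u(0)\sim\mu$, $\xi_0$ and the sample are independent. There is an event $\mathcal E$ of probability at least $1-(1+8vT/\sigma)s$ such that*

$$
\mathbb E\,\mathbf 1_{\mathcal E}\|\widehat u(T)-u(T)\|\le2\kappa\sigma G(T)+4\mathrm e\,\big(\|B\|\nu s+\beta\kappa\sigma\big)\mathcal G(T).
$$

For example, suppose $n_\sigma=O(\sigma^{-d})$, $T\ge1$ and $N\ge T^2/\eta^2$ with $\eta\in(0,1)$. Take $\sigma=(T^2/(\eta^2N))^{1/(d+2)}$. The failure probability is then $O(\eta)$, and the error is
$$O\Big(\big(T^2/(\eta^2N)\big)^{1/(d+2)}\big(G(T)+\mathcal G(T)\big)\Big).$$
The exponent involves only the intrinsic dimension $d$.

*Proof.* Let $p=\mu*g$ and $q(x)=N^{-1}\sum_ig(x-u_i)$. Conditionally on the sample, we use $q$ as a time-independent reference density in Lemma 3.8. Since $\nabla\cdot(gJx)=0$, the residual $R$ of $\psi_N$ satisfies
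$$qR=\frac1N\sum_i\nabla g(x-u_i)\cdot(Au_i+By_i).$$
Each summand has mean $-\partial_t\mathbb E\,g(x-u(t))=0$, by stationarity. Lemma A.1 therefore gives

$$
\mathbb E\int|q-p|\le s,\qquad
\mathbb E\int\Big\|\frac1N\sum_ig(x-u_i)\epsilon_i\Big\|dx\le\nu s,\qquad
\mathbb E\int q|R|\le\frac{\sqrt2\,vs}\sigma. \tag{4.2}
$$

The closure $\psi_N$ is the smoothing (3.3) of $\phi$ under the empirical measure, plus the term $(Nq)^{-1}\sum_ig(x-u_i)\epsilon_i$. The argument for (3.14) and the second bound in (4.2) give
$$\mathbb E\|D_2(\cdot,\psi_N)\|_{L^1(q)}\le\|B\|\nu s+\beta\kappa\sigma.$$

Take $\Omega$ from Lemma 3.8 with $k=1$, and let $\mathcal E=\{\widehat u(0)\in\Omega\cap\{p\le2q\}\}$. Given the sample, $\widehat u(0)$ has density $p$. Moreover $\int_{\{p>2q\}}p\le2\int(p-q)_+=\int|p-q|$. Hence
$$\mathbb P(\mathcal E^c)\le s+2\,\mathbb E\,q(\Omega^c)\le s+2\sqrt2\,\mathrm e\,vTs/\sigma\le(1+8vT/\sigma)s.$$
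On $\{p\le2q\}$, integrals against $p$ are at most twice those against $q$. Lemma 3.7 with $a=2$ and (3.11) now give the error bound. ∎

## 5. Conclusion

The exponential term in the error bound of Zhao and Li can be removed. For linear dynamics it suffices to choose a different minimizer of their loss. For nonlinear closures, penalizing the Liouville residual turns a mean-square training error into a trajectory error governed by the true dynamics on the data set. The leading term of the resulting bound is optimal.

Our results are theoretical and concern continuous time. We have not analyzed time discretization or the cost of solving (3.5) with neural networks, and $\kappa$ can be large for weakly controllable pairs. We also leave open an explicit construction for nonlinear resolved terms outside the range of $B$, as in the projection method with a learned pressure.

## References

[1] J. Zhao and Q. Li, *Mitigating distribution shift in machine learning-augmented hybrid simulation*, arXiv:2401.09259.

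[2] A. White, N. Kilbertus, M. Gelbrecht, and N. Boers, *Stabilized neural differential equations for learning dynamics with explicit constraints*, arXiv:2306.09739.

[3] E. Gal, E. Haber, and U. Ascher, *Score-based stabilization for time-dependent problems*, arXiv:2607.25119.

[4] M. Janvier, J. Salomon, and E. Meunier, *Jacobian regularization stabilizes long-term integration of neural differential equations*, arXiv:2602.04608.

[5] C. Pedersen, L. Zanna, and J. Bruna, *Thermalizer: Stable autoregressive neural emulation of spatiotemporal chaos*, arXiv:2503.18731.

[6] G. Melo, L. Santiago, and P. Y. Lu, *Learning to emulate chaos: Adversarial optimal transport regularization*, arXiv:2604.21097.

[7] Y. Chen, S. Das, W. Guo, and X. Zhong, *Physics-informed machine learning for reconstruction of dynamical systems with invariant measure score matching*, arXiv:2601.12675.

[8] L. T. Giorgini, *A statistics-preserving closure for geophysical turbulence*, arXiv:2609.34028.

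[9] A. Block, A. Jadbabaie, D. Pfrommer, M. Simchowitz, and R. Tedrake, *Provable guarantees for generative behavior cloning: Bridging low-level stability and high-level behavior*, arXiv:2307.14619.

[10] M. Simchowitz, D. Pfrommer, and A. Jadbabaie, *The pitfalls of imitation learning when actions are continuous*, arXiv:2503.09722.

[11] W. M. Wonham, *On pole assignment in multi-input controllable linear systems*, IEEE Trans. Automat. Control, 12 (1967), pp. 660–665.

[12] A. Sanchez-Gonzalez et al., *Learning to simulate complex physics with graph networks*, ICML, 2020.

[13] I. Gyöngy, *Mimicking the one-dimensional marginal distributions of processes having an Itô differential*, Probab. Theory Related Fields, 71 (1986), pp. 501–516.

[14] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le, *Flow matching for generative modeling*, ICLR, 2023.

[15] A. Bressan, *Hyperbolic Systems of Conservation Laws*, Oxford University Press, 2000, Chapter 2.

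[16] G. Li, Y. Wei, Y. Chen, and Y. Chi, *Towards faster non-asymptotic convergence for diffusion-based generative models*, arXiv:2306.09251.

[17] D. Z. Huang, J. Huang, and Z. Lin, *Convergence analysis of probability flow ODE for score-based generative models*, arXiv:2404.09730.

[18] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy, *Convergence of smoothed empirical measures with applications to entropy estimation*, IEEE Trans. Inform. Theory, 66 (2020).

## Appendix A. Auxiliary results

*Proof of Lemma 3.2.* By pole assignment, choose $K$ so that $J$ has simple eigenvalues on the imaginary axis when restricted to $\mathcal R=\mathcal R(A,B)$. This restriction is similar to a real skew-symmetric matrix $\Theta$. Thus $JS=S\Theta$ for a matrix $S$ whose columns form a basis of $\mathcal R$.

The matrix $W=SS^\top$ satisfies $JW+WJ^\top=0$. Its range $\mathcal R$ contains the range of $B$, so after scaling $S$ we have $W\succeq BB^\top$. (Take $W=0$ if $B=0$.) Set $\kappa^2=1+\operatorname{tr}W$.

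If the pair is controllable, take $W_0=W$. Otherwise take $W_0=W+\varepsilon I$. Then $W_t=W+\varepsilon\,\mathrm e^{tJ}\mathrm e^{tJ^\top}$, which has the required properties on $[0,T]$ for small $\varepsilon>0$. ∎

The next estimate applies, cell by cell, a weighted Cauchy–Schwarz argument familiar for smoothed empirical measures [18].

**Lemma A.1.** *In the setting of Section 4.2,*
$$\mathbb E\int\Big\|\frac1N\sum_iX_i(x)-\mathbb EX_1(x)\Big\|dx\le bs$$
*in each of the following cases:*

1. *$X_i(x)=g(x-u_i)$ and $b=1$;*
2. *$X_i(x)=g(x-u_i)\epsilon_i$ and $b=\nu$;*
3. *$X_i(x)=\nabla g(x-u_i)\cdot(Au_i+By_i)$ and $b=\sqrt2\,v/\sigma$.*

*Proof.* Choose a point $c_j$ in each cell $U_j$. For $u\in U_j$ put $h=\sigma^{-1}W^{-1/2}(u-c_j)$, so that $\|h\|\le1$. Completing the square gives
$$g(x-u)^2/g(x-c_j)=\mathrm e^{\|h\|^2}g(x-2u+c_j).$$
Under the density $g(x-2u+c_j)$, the vector $\sigma^{-1}W^{-1/2}(x-u)$ has law $\mathcal N(h,I)$. Consequently, for every vector $w$,
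$$\int\frac{g(x-u)^2}{g(x-c_j)}dx\le \mathrm e,\qquad\int\frac{(\nabla g(x-u)\cdot w)^2}{g(x-c_j)}dx\le\frac{2\mathrm e}{\sigma^2}\|W^{-1/2}w\|^2.$$

Since $\|W^{-1/2}B\|\le1$ and the noise is centered, $\mathbb E[\|W^{-1/2}(Au_1+By_1)\|^2\mid u_1]\le v^2$. So in all three cases the function $f_j(x)=\mathbb E[\mathbf 1_{\{u_1\in U_j\}}\|X_1(x)\|^2]$ satisfies
$$\int\frac{f_j(x)}{g(x-c_j)}dx\le \mathrm e\,b^2\mu(U_j).$$
By Cauchy–Schwarz, $\int\sqrt{f_j}\le b\sqrt{\mathrm e\,\mu(U_j)}$. Bounding the mean deviation at each $x$ by the standard deviation, the quantity in the lemma is at most

$$
\frac1{\sqrt N}\int\Big(\sum_jf_j\Big)^{1/2}\le\frac1{\sqrt N}\sum_j\int\sqrt{f_j}\le b\sqrt{\frac{\mathrm e}N}\sum_j\sqrt{\mu(U_j)}\le bs. \qquad∎
$$
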